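\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\title{Competitive Many-to-One Matching: A Saddle-Point Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kolotilin and Wolitzky (2026) consider continuum many-to-one matching markets with transfers, compact metric type spaces, and Lipschitz production. They prove that a competitive equilibrium exists, and that the equilibria are exactly the solutions of the planner's problem and its dual. We give a short proof of this theorem under the same assumptions. An equilibrium is obtained as a saddle point of a single zero-sum game, in which an auctioneer may post prices slightly steeper than the production function. No value function, transport plan, or measurable selection is needed. We also shorten the proof of their characterization of equilibrium. This second result assumes atomless, full-support type distributions on intervals, and output that is a smooth function of firm type and mean workforce skill with strictly increasing differences and strictly decreasing returns to skill.

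\medskip
\noindent\textsc{Keywords:} matching, competitive equilibrium, minimax theorem, weak optimal transport, Bayesian persuasion.

\noindent\textsc{JEL classification:} C62, C78, D51.
\end{abstract}

\section{Introduction}\label{s:intro}

A firm cares about who its workers are and about how they fit together. The same is true of a school and its students. Yet the market posts a price for each individual, not for each group. Can such prices clear a market with peer effects? If they can, which groups form?

\citet{KW}, henceforth KW, answer these questions for economies with a continuum of firms and workers and quasi-linear utility. Their main theorem (KW, Theorem~1) assumes compact metric type spaces and a Lipschitz production function. It says that a competitive equilibrium exists, and that equilibria coincide with solutions of the planner's problem and its dual. From it they derive their central characterization (KW, Theorem~4), which describes the equilibrium matching and prices in a one-dimensional model where only the mean skill of a workforce matters.

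This paper gives short proofs of both theorems at full strength. The theorems are due to KW, and our contribution is the argument.

The obstacle to existence is that the set of candidate prices is not compact. We therefore cap their steepness. If the production function has Lipschitz constant $L$, we let an auctioneer post any prices with Lipschitz constant $L+1$, and let an entrepreneur form firm-workforce pairs without regard to supply. This zero-sum game has a saddle point. The cap might seem to keep the auctioneer from clearing the market, but it does not. The entrepreneur never hires a worker whose wage exceeds another's by more than $L$ times the distance between them. So the auctioneer can flatten wages to slope $L$ at no loss, and he then has one unit of slope to spare, with which he could profit from any gap between demand and supply. Hence there is no gap.

For the characterization, we apply each firm's first-order condition to one alternative: the workforce it would employ under positive assortative segregation. Integrating over firms gives a single chain of inequalities that begins and ends at zero. Both the compression pattern and the wage schedule can be read off from it.

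\smallskip
\textbf{Related Literature.} We know of two earlier routes to the existence theorem. KW, extending the argument of \citet{DK} for Bayesian persuasion, show that the planner's value is Lipschitz in the type distributions. To do so, they disintegrate optimal transport plans between populations and use them to move an assignment from one economy to another. They then obtain a supergradient from the duality theorem of \citet{Gale}, and represent it by prices using the dual of the Kantorovich--Rubinstein space.

A second route can be assembled from the literature on weak optimal transport \citep{GRST,ABC}. \citet[Theorems~2.9 and~3.1]{BBP19} prove that the planner's problem has a solution and that there is no duality gap. The latter proof uses semicontinuity of the value function, Fenchel duality, and measurable selection. \citet[Section~2]{BPRS} obtain Lipschitz dual solutions for Lipschitz costs by regularizing the dual variable, and note that the Arzel\`a--Ascoli theorem suffices for attainment in that case. This is the closest earlier work. It treats primal attainment, absence of a gap, and dual attainment as three separate results, in much more general settings than ours. In the compact Lipschitz setting, our proof gets all three from one saddle point. It never considers the value function, a coupling, or an optimizing sequence.

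The ingredients of our argument are familiar. The price-setting player comes from \citet{AD}, and the Lipschitz envelope goes back at least to \citet{McShane}. That a penalty steeper than the objective enforces a constraint is the exact penalty principle \citep[Section~2.4]{Clarke}. A relative of our observation about which workers are hired appears in \citet[Section~5]{BBP19}. In persuasion, \citet{DizdarKovac} restrict prices to a compact set, and \citet{ABS} derive duality from the minimax theorem. What we add is that every saddle point of the capped game clears the market, for a reason that takes a few lines to check. In the characterization, the reduction to convex wages and the use of complementary slackness follow \citet{DM}, \citet{DK}, and KW. The special case of a convex loss is due in part to \citet{BBP20}.

\smallskip
Section~\ref{s:model} recalls the model. Section~\ref{s:existence} treats existence and the welfare theorems, Section~\ref{s:mean} treats the characterization, and Section~\ref{s:discussion} concludes. Complete proofs are in Appendix~\ref{a:proofs}. They use no result from KW.

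\section{Model}\label{s:model}

For a compact metric space $(Z,\rho_Z)$, write $\Lip(Z)$ for the Lipschitz functions on $Z$ and $\Lip_K(Z)$ for those with constant at most $K$. Write $\Delta(Z)$ for the Borel probability measures on $Z$, with the Kantorovich--Rubinstein distance
\[
\|\alpha-\alpha'\|=\sup_{h\in\Lip_1(Z)}\int h\,\df(\alpha-\alpha').
\]
This distance metrizes weak convergence, so $\Delta(Z)$ is again a compact metric space.

Firm types $x$ and worker types $y$ lie in compact metric spaces $X$ and $Y$, with distributions $\mu\in\Delta(X)$ and $\nu\in\Delta(Y)$. A \emph{workforce} is a measure $\eta\in\Delta(Y)$. Firm $x$ produces $V(x,\eta)$ with workforce $\eta$. The only assumption on $V$ is that, for some constant $L$,
\begin{equation}\label{e:lip}
|V(x,\eta)-V(x',\eta')|\le L\bigl(\rho_X(x,x')+\|\eta-\eta'\|\bigr),\quad\text{for all $x,x',\eta,\eta'$.}
\end{equation}

Any $\gamma\in\Delta(X\times\Delta(Y))$ generates a demand for firms, its marginal $\gamma_X$, and a demand for workers, the measure $\E_\gamma[\eta]$ given by $B\mapsto\int\eta(B)\,\df\gamma$. We call $\gamma$ an \emph{assignment} if both markets clear: $\gamma_X=\mu$ and $\E_\gamma[\eta]=\nu$.

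\begin{definition}\label{d:CE}
An assignment $\gamma$ and prices $(p,q)\in\Lip(X)\times\Lip(Y)$ form a \emph{competitive equilibrium} if
\begin{equation}\label{e:CE}
p(x)+\E_\eta[q]\ge V(x,\eta)\quad\text{on $X\times\Delta(Y)$, with equality on $\supp(\gamma)$.}
\end{equation}
\end{definition}

Here $p(x)$ is the profit of firm $x$, and $q(y)$ is the wage of worker $y$.

\section{Existence and Welfare Theorems}\label{s:existence}

The \emph{planner's problem} and its \emph{dual} are
\begin{gather}
\max_{\gamma}\ \E_\gamma[V]\quad\text{s.t.}\quad\text{$\gamma$ is an assignment,}\tag{P}\label{P}\\
\min_{(p,q)\in\Lip(X)\times\Lip(Y)}\E_\mu[p]+\E_\nu[q]\quad\text{s.t.}\quad p(x)+\E_\eta[q]\ge V(x,\eta)\ \text{ for all $(x,\eta)$.}\tag{D}\label{D}
\end{gather}

\begin{theorem}[KW, Theorem~1]\label{t:e}
Let $X$ and $Y$ be compact metric spaces, and let $V$ satisfy \eqref{e:lip}. Then there is a competitive equilibrium, and the competitive equilibria are exactly the triples $(\gamma;p,q)$ in which $\gamma$ solves \eqref{P} and $(p,q)$ solves \eqref{D}.
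\end{theorem}

The proof studies the zero-sum game with payoff
\begin{equation}\label{e:game}
\Phi(\gamma;p,q)=\E_\gamma\bigl[V(x,\eta)-p(x)-\E_\eta[q]\bigr]+\E_\mu[p]+\E_\nu[q].
\end{equation}
The entrepreneur maximizes over \emph{all} $\gamma\in\Delta(X\times\Delta(Y))$. The auctioneer minimizes over $(p,q)\in\Lip_{L+1}(X)\times\Lip_{L+1}(Y)$, which amounts to maximizing the value of excess demand. At a saddle point, the entrepreneur's optimality gives \eqref{e:CE}, after a constant is added to $p$. The auctioneer's optimality then gives market clearing.

\begin{remark}[The Spare Unit of Slope]
A cap of exactly $L$ would not do. Let $X$ be a singleton, $Y=[0,1]$, and $V(x,\eta)=\E_\eta[y]$, so that $L=1$. With this cap, the wages $q(y)=y$ and the plan that hires only type $1$ form a saddle point, whatever $\nu$ is. However, any cap $L+\varepsilon$ with $\varepsilon>0$ works: replace $h$ with $\varepsilon h$ in the proof of Lemma~\ref{l:clear}.
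\end{remark}

\begin{remark}[Lipschitz Continuity of the Planner's Value]
The key step in KW's proof is now a corollary. Let $U(\mu,\nu)$ be the value of \eqref{P}, and let $(p,q)$ be $(L+\varepsilon)$-Lipschitz equilibrium prices at $(\mu,\nu)$. Integrating \eqref{e:CE} against an optimal assignment for another economy $(\mu',\nu')$ gives
\[
U(\mu',\nu')\le\E_{\mu'}[p]+\E_{\nu'}[q]\le U(\mu,\nu)+(L+\varepsilon)\bigl(\|\mu'-\mu\|+\|\nu'-\nu\|\bigr).
\]
As $\varepsilon>0$ is arbitrary, $U$ is $L$-Lipschitz.
\end{remark}

\section{Mean-Measurable Production}\label{s:mean}

This section adds the following assumptions. The type spaces are nondegenerate intervals $X=[\ul x,\ol x]$ and $Y=[\ul y,\ol y]$. The type distributions, written as cdfs $F$ and $G$, are atomless and have full support.\footnote{KW assume continuous, strictly positive densities. The proof does not need them.} Finally, $V(x,\eta)=v(x,\E_\eta[y])$, where $v$ is twice continuously differentiable on $X\times Y$ and $v_{zz}<0<v_{xz}$. Throughout, ``increasing'' means weakly increasing.

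\subsection{Competitive Equilibrium}

Following KW, we record only the mean $z$ of each workforce. Write $H\succeq G$ if $H$ and $G$ have the same mean and $\E_H[(s-z)^+]\le\E_G[(s-y)^+]$ for all $s\in Y$. An \emph{assignment} is now a distribution $J\in\Delta(X\times Y)$ with $J_X=F$ and $J_Y\succeq G$.

\begin{definition}\label{d:CEL}
An assignment $J$ and prices $(p,q)\in\Lip(X)\times\Lip(Y)$ form a \emph{competitive equilibrium} if $q$ is convex, $\E_{J_Y}[q]=\E_G[q]$, and
\[
p(x)+q(z)\ge v(x,z)\quad\text{on $X\times Y$, with equality on $\supp(J)$.}
\]
\end{definition}

This is KW's Definition~2. Step~0 of the proof of Theorem~\ref{t:eqm} shows that every equilibrium in the sense of Definition~\ref{d:CE} induces one in this sense, with the same prices.

\subsection{Equilibrium Characterization}

Under positive assortative segregation, firm $x$ employs only workers of type $S(x)=G^{-1}(F(x))$. The map $S$ is an increasing homeomorphism from $X$ to $Y$ that carries $F$ to $G$. A \emph{matching} is an increasing function $T:X\to Y$ such that
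\[
D_T(x)=\int_{\ul x}^{x}(T-S)\,\df F
\]
is nonnegative on $X$ and vanishes at $\ol x$. The \emph{compression intervals} of $T$ are the components of the open set $\{x:D_T(x)>0\}$.

\begin{theorem}[KW, Theorem~4]\label{t:eqm}
Under the assumptions of this section:
\begin{enumerate}
\item A competitive equilibrium exists, and all equilibria have the same assignment. Its support is the graph of a continuous, strictly increasing matching $T$.
\item No matching other than $T$ has the following property, and $T$ does have it: $v_z(x,T(x))$ is increasing on $X$ and constant on each compression interval.
\item The equilibrium prices are exactly the pairs $(p,q)$ given, for some $c\in\R$, by
\begin{align}
p(x)&=c+\int_{\ul x}^{x}v_x(t,T(t))\,\df t,\label{e:p}\\
q(y)&=\begin{cases}
v(\ul x,T(\ul x))-c+\int_{T(\ul x)}^{y}v_z(T^{-1}(t),t)\,\df t,&T(\ul x)\le y\le T(\ol x),\\
q(T(\ul x))+v_z(\ul x,T(\ul x))\,(y-T(\ul x)),&y<T(\ul x),\\
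q(T(\ol x))+v_z(\ol x,T(\ol x))\,(y-T(\ol x)),&y>T(\ol x).
\end{cases}\label{e:q}
\end{align}
\end{enumerate}
\end{theorem}

To see why, let $\lambda(x)=v_z(x,T(x))$. By firm $x$'s first-order condition, moving from workforce $T(x)$ to workforce $S(x)$ would change its wage bill by at least $\lambda(x)(S(x)-T(x))$. These bounds add up to $\int D_T\,\df\lambda\ge0$. But the total wage bill cannot change, since the same workers are employed either way. So $\lambda$ cannot rise where $D_T>0$, and every firm's bound is tight.

\begin{remark}[A Single Wage Equation]
Tightness of these bounds yields
\[
q'(S(x))=v_z(x,T(x)),\quad\text{for all $x\in X$.}
\]
A worker's return to skill is thus the marginal product of skill at the firm of her own rank, whether or not she works there. This equation covers the three cases of \eqref{e:q} at once. It also lets the proof work with firm types alone, so there is no need to pair compression intervals in $X$ with intervals in $Y$.
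\end{remark}

\section{Discussion}\label{s:discussion}

We close with two comments on the scope of the arguments.

\textbf{Regularity.} In Theorem~\ref{t:e}, compactness serves to produce a saddle point, and the bound \eqref{e:lip} serves to evaluate two deviations: changing the firm's type, and replacing part of a workforce with a single worker type. We do not treat non-compact type spaces or non-Lipschitz production, for which see \citet{BPRS}.

\textbf{Verification.} In Theorem~\ref{t:eqm}, we never check that a candidate matching and candidate prices form an equilibrium. Once existence is known, it is enough to derive necessary conditions and show that they have only one solution, up to the constant $c$.

\appendix
\section{Proofs}\label{a:proofs}

\subsection{Existence in the General Case}

We use the minimax theorem in the following form \citep{Sion}. Let $A$ and $B$ be nonempty compact convex subsets of Hausdorff topological vector spaces, and let $\Phi:A\times B\to\R$ be continuous and affine in each argument. Then some $(a^*,b^*)\in A\times B$ satisfies $\Phi(a,b^*)\le\Phi(a^*,b^*)\le\Phi(a^*,b)$ for all $a\in A$ and $b\in B$.

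In the next lemma, $\alpha$ is supply, $\hat\alpha$ is demand, and $r$ is the price.

\begin{lemma}\label{l:clear}
Let $Z$ be a compact metric space and let $\alpha,\hat\alpha\in\Delta(Z)$. Suppose that $r$ maximizes $\int r\,\df(\hat\alpha-\alpha)$ over $\Lip_{L+1}(Z)$, and that
\begin{equation}\label{e:flat}
r(z)\le r(z')+L\rho_Z(z,z'),\quad\text{for all $z\in\supp(\hat\alpha)$ and $z'\in Z$.}
\end{equation}
Then $\hat\alpha=\alpha$.
\end{lemma}

\begin{proof}
Let $\tilde r(z)=\min_{z'\in Z}\{r(z')+L\rho_Z(z,z')\}$. Then $\tilde r$ is $L$-Lipschitz, $\tilde r\le r$, and, by \eqref{e:flat}, $\tilde r=r$ on $\supp(\hat\alpha)$. For any $h\in\Lip_1(Z)$, we have $\tilde r+h\in\Lip_{L+1}(Z)$, so
\[
\int(\tilde r+h)\,\df(\hat\alpha-\alpha)\le\int r\,\df(\hat\alpha-\alpha)\le\int\tilde r\,\df(\hat\alpha-\alpha).
\]
Thus $\int h\,\df(\hat\alpha-\alpha)\le0$ for all $h\in\Lip_1(Z)$. That is, $\|\hat\alpha-\alpha\|=0$.
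\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:e}]
\emph{Step 1: A saddle point.} The payoff \eqref{e:game} is affine in $\gamma$ and in $(p,q)$, and it is continuous for the weak topology on $\gamma$ and the supremum norm on $(p,q)$. The entrepreneur's set $\Delta(X\times\Delta(Y))$ is compact and convex. Adding constants to $p$ and $q$ does not change $\Phi$, so the auctioneer loses nothing by choosing functions that vanish at fixed points of $X$ and $Y$. Such pairs in $\Lip_{L+1}(X)\times\Lip_{L+1}(Y)$ form a convex set, which is compact by the Arzel\`a--Ascoli theorem. Hence the game has a saddle point $(\gamma;p,q)$.

Let $\Pi(x,\eta)=V(x,\eta)-p(x)-\E_\eta[q]$, and add a constant to $p$ so that $\max\Pi=0$. Since $\gamma$ maximizes $\E_\gamma[\Pi]$ over all probability measures and $\Pi$ is continuous, $\Pi=0$ on $\supp(\gamma)$. This is \eqref{e:CE}.

\emph{Step 2: Markets clear.} Let $\hat\mu=\gamma_X$ and $\hat\nu=\E_\gamma[\eta]$. Since
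\[
\Phi(\gamma;p,q)=\E_\gamma[V]-\int p\,\df(\hat\mu-\mu)-\int q\,\df(\hat\nu-\nu),
\]
the auctioneer's $p$ and $q$ each maximize the corresponding integral. By Lemma~\ref{l:clear}, it remains to check \eqref{e:flat} for $(p,\hat\mu)$ and for $(q,\hat\nu)$.

If $x\in\supp(\hat\mu)$, then $(x,\eta)\in\supp(\gamma)$ for some $\eta$, by compactness. For any $x'\in X$, the inequality $\Pi(x',\eta)\le\Pi(x,\eta)$ and \eqref{e:lip} give $p(x)\le p(x')+L\rho_X(x,x')$.

Next, fix $y'\in Y$ and consider the open set $B=\{y:q(y)>q(y')+L\rho_Y(y,y')\}$. Given $(x,\eta)\in\supp(\gamma)$, replace the workers in $B$ with type $y'$, forming $\eta'=\eta|_{Y\setminus B}+\eta(B)\delta_{y'}$. For $h\in\Lip_1(Y)$, we have $\int h\,\df(\eta-\eta')=\int_B(h(y)-h(y'))\,\eta(\df y)$, so $\|\eta-\eta'\|\le\int_B\rho_Y(y,y')\,\eta(\df y)$. By \eqref{e:lip},
\[
0\ge\Pi(x,\eta')-\Pi(x,\eta)\ge\int_B\bigl(q(y)-q(y')-L\rho_Y(y,y')\bigr)\,\eta(\df y).
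\]
The integrand is strictly positive on $B$, so $\eta(B)=0$. Hence $\hat\nu(B)=0$, and the open set $B$ does not meet $\supp(\hat\nu)$, as required. Therefore $\hat\mu=\mu$ and $\hat\nu=\nu$, and $(\gamma;p,q)$ is an equilibrium.

\emph{Step 3: Welfare theorems.} For any assignment $\gamma$ and any $(p,q)$ feasible in \eqref{D},
\[
\E_\mu[p]+\E_\nu[q]-\E_\gamma[V]=\E_\gamma\bigl[p(x)+\E_\eta[q]-V(x,\eta)\bigr]\ge0.
\]
The integrand is continuous and nonnegative, so equality holds if and only if $(\gamma;p,q)$ is an equilibrium. Thus every equilibrium solves \eqref{P} and \eqref{D}. Since an equilibrium exists, the two problems have the same value. So any pair of solutions gives equality and is an equilibrium.
\end{proof}

\subsection{Characterization in the Mean-Measurable Case}

For any matching $T$ and any continuous, increasing $\ell:X\to\R$, integration by parts and $D_T(\ul x)=D_T(\ol x)=0$ give
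\begin{equation}\label{e:parts}
\int\ell\,(S-T)\,\df F=\int D_T\,\df\ell\ge0,
\end{equation}
with equality if and only if $\ell$ is constant on each compression interval of $T$.

\begin{proof}[Proof of Theorem~\ref{t:eqm}]
\emph{Step 0: Existence.} The function $V(x,\eta)=v(x,\E_\eta[y])$ satisfies \eqref{e:lip}, because $v$ is Lipschitz and $|\E_\eta[y]-\E_{\eta'}[y]|\le\|\eta-\eta'\|$. By Theorem~\ref{t:e}, there is an equilibrium $(\gamma;p,q_0)$ in the sense of Definition~\ref{d:CE}. Let $J$ be the distribution of $(x,\E_\eta[y])$ under $\gamma$. By Jensen's inequality, $J$ is an assignment.

Let $q(z)=\min\{\E_\eta[q_0]:\E_\eta[y]=z\}$. Then $q$ is convex, $q\le q_0$, and $p+q\ge v$. If $q_0$ is $K$-Lipschitz, then $q$ lies above the affine functions $q_0(\ul y)-K(z-\ul y)$ and $q_0(\ol y)-K(\ol y-z)$, and touches them at $\ul y$ and $\ol y$, respectively. Being convex, $q$ is then also $K$-Lipschitz. For $(x,\eta)\in\supp(\gamma)$ and $z=\E_\eta[y]$,
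\[
v(x,z)\le p(x)+q(z)\le p(x)+\E_\eta[q]\le p(x)+\E_\eta[q_0]=v(x,z).
\]
So $p+q=v$ on $\supp(J)$, and integrating gives $\E_{J_Y}[q]=\E_G[q]=\E_G[q_0]$. Thus $(J;p,q)$ satisfies Definition~\ref{d:CEL}, and $q=q_0$ because $G$ has full support.

\emph{Step 1: The firm's problem.} Now let $(J;p,q)$ be any equilibrium. The function $v(x,\cdot)-q$ is strictly concave, so it has a unique maximizer $T(x)$. The map $T$ is continuous by uniqueness and compactness, and it is increasing because $v_{xz}>0$. The set $\supp(J)$ lies in the graph of $T$ and projects onto $X$. So it equals this graph, and $p(x)=\max_z\{v(x,z)-q(z)\}$ for all $x$. Moreover, $T$ is a matching: $D_T(\ol x)=0$ because $J_Y$ and $G$ have the same mean, and $D_T(x)\ge0$ because, with $s=S(x)$,
\[
\int_{\ul x}^{x}(s-T)\,\df F\le\E_{J_Y}[(s-z)^+]\le\E_G[(s-y)^+]=\int_{\ul x}^{x}(s-S)\,\df F.
\]

Let $\lambda(x)=v_z(x,T(x))$. For $z\in Y$, $t\in(0,1]$, and $z_t=T(x)+t(z-T(x))$, convexity of $q$ and optimality of $T(x)$ give $t\bigl(q(z)-q(T(x))\bigr)\ge q(z_t)-q(T(x))\ge v(x,z_t)-v(x,T(x))$. Dividing by $t$ and letting $t\downarrow0$,
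\begin{equation}\label{e:support}
q(z)\ge q(T(x))+\lambda(x)(z-T(x)),\quad\text{for all $(x,z)\in X\times Y$.}
\end{equation}
The function $\lambda$ is continuous. It is also increasing: for $x<x'$, this follows from \eqref{e:support} if $T(x)<T(x')$, and from $v_{xz}>0$ if $T(x)=T(x')$.

\emph{Step 2: Comparison with segregation.} Setting $z=S(x)$ in \eqref{e:support}, integrating, and using \eqref{e:parts},
\[
0=\E_G[q]-\E_{J_Y}[q]=\int\bigl(q(S)-q(T)\bigr)\,\df F\ge\int\lambda\,(S-T)\,\df F\ge0.
\]
Both inequalities are therefore equalities. By the second, $\lambda$ is constant on each compression interval. By the first, together with continuity and full support, \eqref{e:support} is tight at $z=S(x)$ for every $x$.

\emph{Step 3: Prices.} The line in \eqref{e:support} thus supports $q$ at both $T(x)$ and $S(x)$. In particular, $\lambda\circ S^{-1}$ is a continuous selection of subgradients of $q$ on $Y$, so $q$ is continuously differentiable and $q'(S(x))=\lambda(x)$. By convexity, $q$ coincides with the line between the two points of contact. Hence
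\begin{equation}\label{e:slope}
q'=\lambda(x)\quad\text{on the closed interval with endpoints $T(x)$ and $S(x)$.}
\end{equation}
If $T(x)=T(x')$, then \eqref{e:slope} gives $\lambda(x)=\lambda(x')$, so $x=x'$ by $v_{xz}>0$. Thus $T$ is strictly increasing.

The envelope theorem gives $p'(x)=v_x(x,T(x))$, which is \eqref{e:p} with $c=p(\ul x)$. By \eqref{e:slope}, $q'(y)=v_z(T^{-1}(y),y)$ on $[T(\ul x),T(\ol x)]$. Since $S(\ul x)=\ul y$ and $S(\ol x)=\ol y$, it also gives $q'=\lambda(\ul x)$ on $[\ul y,T(\ul x)]$ and $q'=\lambda(\ol x)$ on $[T(\ol x),\ol y]$. Together with $q(T(\ul x))=v(\ul x,T(\ul x))-c$, this is \eqref{e:q}.

\emph{Step 4: Uniqueness.} Let $\hat T$ be any matching such that $\hat\lambda(x)=v_z(x,\hat T(x))$ is increasing and is constant on each compression interval of $\hat T$. Then $\hat T$ is continuous, since an upward jump of $\hat T$ would be a downward jump of $\hat\lambda$. Write $T-\hat T=(S-\hat T)-(S-T)$ and apply \eqref{e:parts} to the four resulting terms. As $\int D_T\,\df\lambda=\int D_{\hat T}\,\df\hat\lambda=0$, we get
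\[
\int(\lambda-\hat\lambda)(T-\hat T)\,\df F=\int D_{\hat T}\,\df\lambda+\int D_T\,\df\hat\lambda\ge0.
\]
The integrand on the left is continuous and, by $v_{zz}<0$, strictly negative wherever $T\ne\hat T$. So $\hat T=T$, which proves part~2.

Steps 1--3 apply to every equilibrium. Hence all equilibria have the same $T$, and so the same $J$, which proves part~1. Finally, Step~3 shows that all equilibrium prices have the form \eqref{e:p}--\eqref{e:q}. Some value of $c$ occurs by Step~0. Then every value occurs, because adding a constant to $p$ and subtracting it from $q$ preserves equilibrium. This proves part~3.
\end{proof}

\end{document}
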